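\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algpseudocode}
\setlist{topsep=3pt,itemsep=2pt,parsep=0pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cY}{\mathcal Y}
\newcommand{\sL}{\mathsf L}
\DeclareMathOperator{\Lap}{Lap}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Approximating Symmetric Diffusive Stencils on\\
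Arbitrarily Changing Graphs in Almost-Linear Work}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear stencil computation on a moving region applies a sequence of sparse
matrices $P_1,\dots,P_T$ to a vector $u_0$. Gregory recently showed that, for one
moving interval on a line, the work can be made near-linear in the grid size, the
horizon and the total variation of the boundary. His schedule slows down
polynomially when there are many regions, and its analysis does not extend to two
dimensions.

We show that for approximate diffusion, total variation controls the work on
every graph. Suppose that each $P_t$ is symmetric and nonnegative, with row sums
at most one and spectrum bounded away from $-1$. Let $m$ be the size of $P_1$
plus the number of changes to its entries, given in advance. For every fixed
$\eta>0$, a randomized algorithm computes $P_T\cdots P_1u_0$ to Euclidean error
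$\eps\|u_0\|$ in $m^{1+\eta}(\eps^{-1}\log mT)^{O(1)}$ real arithmetic
operations, where the last exponent depends on $\eta$. This covers any number of
absorbing or insulating moving boundaries, in any dimension, with weights of any
contrast, as well as heat flow on undirected temporal graphs. The previous bounds
we know for this problem are quadratic in $m$ for long horizons.

The algorithm replaces the part of the graph that is static during a time window
by a sparse network with delays. The replacement preserves the traffic of each
cell at each delay, so its error can be charged to the energy that the solution
dissipates. We also show that almost-linear work at polynomially small error
would give almost-quadratic Boolean matrix multiplication.
\end{abstract}

\section{Introduction}

An explicit scheme for diffusion advances a vector $u_0$ on $N$ cells through $T$
steps $u_t=P_tu_{t-1}$, where $P_t$ is sparse. When a boundary moves, or a link
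between two cells opens or closes, a few entries of $P_t$ change. The computation
is then specified by its first matrix and a list of changes. This description can
be far shorter than the $NT$ values it defines, and we ask whether $u_T$ can be
found with work close to its length.

\paragraph{The difficulty.}
Fast stencil algorithms take long steps on cells that are far from the boundary.
This helps only if most cells are far from it. With many small regions they need
not be, and on a general graph one change can reach every cell in $O(\log N)$
steps. The changes cannot be reordered or batched freely either, because the
matrices do not commute.

\paragraph{The setting.}
Fix $0<\alpha\le1$. We call a matrix $P$ \emph{diffusive} if
\[
 P=P^{\top},\qquad P\ge0\ \text{entrywise},\qquad P\one\le\one,\qquad
 P\succeq(\alpha-1)I .
\]
The last condition excludes undamped oscillation. It holds with $\alpha=1$ if
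each diagonal entry is at least the sum of the rest of its row. The input is a
sequence of diffusive matrices $P_1,\dots,P_T$ on a set $V$ of $N$ cells. Their
supports are arbitrary, and their nonzero entries may be arbitrarily small.

\paragraph{The parameter.}
The \emph{variation} $B$ and the input size $m$ are
\[
 B=\sum_{t=2}^{T}\nnz(P_t-P_{t-1}),\qquad m=N+\nnz(P_1)+B .
\]
The sequence is given as $P_1$ and a chronological list of the $B$ changes. Steps
without a change, and boundaries that stay still, add nothing to $B$.

\subsection{Prior work and what it assumes}

The FFT algorithms of Ahmad et al.~\cite{A21,A23} need spatially constant
coefficients on a fixed grid. Bentley et al.~\cite{B25} allow several homogeneous
regions whose boundaries move at bounded speed, and pay for every boundary cell
at every step. Gregory~\cite{G26} removes the speed limit for a three-point
stencil on one interval. His work bound is
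$O((\mathcal B+N)\log T\log(N+\mathcal B))$, where $\mathcal B$ is $T$ plus the
total travel of the endpoints. He shows that the same schedule can take
$T^{3/2}$ work on $\sqrt T$ regions, and leaves open whether higher dimensions
can be handled. His use of total variation is our starting point.

On a general graph, direct simulation takes $O(mT)$ work. For a \emph{fixed}
graph, Orecchia, Sachdeva and Vishnoi~\cite{OSV} compute heat flow over an
arbitrary duration in near-linear time, using Laplacian solvers. Restarting such
a method after each change takes $\tilde O(m(B+1))$ work. When $B=\Theta(m)$ and
$T\ge m$, both bounds are at least quadratic, and we know of no earlier
subquadratic bound.

\subsection{Results}

\begin{theorem}[Main theorem]\label{thm:main}
Fix $\eta>0$ and $0<\alpha\le1$. There are a constant $c$ and a randomized
algorithm with the following property. Given diffusive matrices $P_1,\dots,P_T$
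with input size $m$, a vector $u_0$ and $0<\eps\le1/2$, it returns $\tilde u$
with
\[
 \|\tilde u-P_T\cdots P_1u_0\|_2\le\eps\|u_0\|_2
\]
with probability at least $1-\eps/m$. It uses
$O\bigl(m^{1+\eta}(\eps^{-1}\log 2mT)^{c}\bigr)$ unit-cost real operations.
\end{theorem}

\begin{table}[h]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
&Work&Geometry&Accuracy\\
\midrule
Direct simulation&$O(mT)$&any graph&exact\\
Gregory~\cite{G26}&$\tilde O(\mathcal B+N)$&one interval&exact\\
Restarting, as in~\cite{OSV}&$\tilde O(m(B+1))$&any graph&high precision\\
This paper&$m^{1+\eta}(\eps^{-1}\log mT)^{O(1)}$&any graph&$\eps\|u_0\|_2$\\
\bottomrule
\end{tabular}
\caption{The last two rows are for symmetric diffusion. The second is for any
spatially constant three-point stencil.}
\end{table}

Three further results accompany the theorem.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Moving regions and temporal graphs} (Corollary~\ref{cor:inst}).
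For a diffusive nearest-neighbour stencil on a moving subset of $\mathbb Z^d$
with absorbing or insulating boundary, $m$ is $O(d)$ times the initial volume
plus the number of entries and exits of cells. The number of components plays no
role.
\item \textbf{Compression of the static cells} (Proposition~\ref{prop:compress}).
Their effect on the changing cells is reproduced by a sparse nonnegative kernel,
which can be compressed again.
\item \textbf{A barrier to high precision} (Proposition~\ref{prop:hard}).
At $\eps=m^{-O(1)}$ the problem contains Boolean matrix multiplication and
triangle detection.
\end{enumerate}

\paragraph{Scope.}
The result is approximate, and the error is Euclidean, relative to $\|u_0\|_2$.
There is no source term, so boundary conditions are homogeneous. The changes are
read before the computation starts, so they cannot depend on the computed values.
The constant $c$ grows exponentially with $1/\eta$, and we count operations, not
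bits. Theorem~\ref{thm:main} does not contain the result of~\cite{G26}, which is
exact and allows drift, prescribed boundary values and a global change of
coefficients at every step.

\paragraph{Roadmap.}
Section~\ref{sec:related} credits the methods we build on, and
Section~\ref{sec:model} states the primitives. Section~\ref{sec:alg} gives the
algorithm. Section~\ref{sec:correct} proves it correct, assuming the compression
step, which Section~\ref{sec:compress} supplies. Section~\ref{sec:acc} adds up the
work, and Section~\ref{sec:hard} gives the reduction from matrix multiplication.

\section{Related work}\label{sec:related}

\paragraph{Dynamic graphs.}
Dividing a known update sequence into windows, and shrinking the graph to the
vertices each window touches, is an established method. Eppstein~\cite{E94} used
it for spanning trees. With approximate Schur complements it gives effective
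resistances~\cite{DKPRS,CGHPS}; see~\cite{DGGP} for the online case. Those
quantities depend only on the current graph. Here the answer depends on the whole
history, and the eliminated vertices store heat and release it later.

\paragraph{Sparsifying walks.}
Exact preservation of degrees is central to the sparsification of Eulerian
digraphs by Cohen et al.~\cite{CKP}, and our construction applies that principle
to each delay separately. We use the directed Schur complement routine of Peng
and Song~\cite{PS} as a black box. Ahmadinejad et al.~\cite{APPSV} sparsify long
walks on a fixed graph, in a sense that is preserved under products. Applied
factor by factor, this still requires a sparsifier for each distinct factor.

\paragraph{Fast heat solvers.}
Heat-potential methods~\cite{GS,VB} treat constant-coefficient equations in low
dimension, and pay for each boundary point at each time level. The compression of
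a convolution into exponentials by contour quadrature is taken from the work of
Lubich and Sch\"adle~\cite{LS}. The domains $\Delta(\gamma)$ below are a variant
of those of Flajolet and Odlyzko~\cite{FO}.

\section{Model and cost}\label{sec:model}

\subsection{What the model contains}

\begin{corollary}\label{cor:inst}
Theorem~\ref{thm:main} applies in the following cases.
\begin{enumerate}[label=(\alph*)]
\item A fixed diffusive nearest-neighbour stencil on $\mathbb Z^d$, with weights
that may vary in space, is run on finite sets $\Omega_1,\dots,\Omega_T$ with
absorbing or insulating boundary. Here
$m=O\bigl(d\,(|\Omega_1|+\sum_t|\Omega_t\triangle\Omega_{t-1}|)\bigr)$.
\item The equation $\dot u=-\sL(s)u$ is solved on $[0,s_*]$, where $\sL(s)$ is the
Laplacian of an undirected graph with weighted degrees at most $w$ that undergoes
edge updates. Here $m$ counts vertices, initial edges and updates, and $T$ is
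polynomial in $m$, $1+ws_*$ and $1/\eps$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Let $V=\bigcup_t\Omega_t$. An absorbing boundary zeroes the rows and columns
outside $\Omega_t$. An insulating boundary moves the weight of each edge not
inside $\Omega_t$ to the diagonal, which adds a Laplacian to the matrix. Both
keep it diffusive, and one cell affects $O(d)$ entries.

(b) Take $P_t=I-(s_*/T)\sL(ts_*/T)$. One step errs by $O(ws_*/T)$ in norm if it
contains an update, and by $O((ws_*/T)^2)$ otherwise. All steps are contractions,
so the errors add.
\end{proof}

\subsection{Conventions}

Arithmetic, comparisons and elementary functions of real numbers cost one unit.
Implied constants may depend on $\eta$ and $\alpha$. Put
\[
 \Lambda=\log(mT/\eps)+\Lambda_0,\qquad \xi=e^{-\Lambda^2},\qquad
 \kappa=1/(2T),\qquad \delta=c_0\eps,
\]
where $c_0$ is a sufficiently small constant and $\Lambda_0$, chosen last, is a
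sufficiently large one. A quantity is
\begin{center}
\emph{moderate} if it is $(\Lambda/\eps)^{O(1)}$,\quad
\emph{polynomial} if it is $e^{O(\Lambda)}$,\quad
\emph{negligible} if it is $e^{-\Omega(\Lambda^2)}$.
\end{center}
We write $\negl$ for a negligible quantity. Moderate quantities are polynomial,
and a polynomial multiple of a negligible quantity is negligible.

We replace every $P_t$ by $(1-\kappa)P_t$. This multiplies the answer by the known
factor $(1-\kappa)^T\ge1/2$. From now on
\[
 P_t\one\le(1-\kappa)\one,\qquad L_t:=I-P_t\succeq\kappa I .
\]

Matrices on subsets of $V$ are padded with zeros. For $A\succeq0$ we write
$M\sqsubseteq A$ if $|y^*Mx|\le\|x\|_A\|y\|_A$ for all complex $x,y$, where
$\|x\|_A^2=x^*Ax$. Such bounds can be added, by Cauchy--Schwarz. For real
symmetric $M$ the relation means $-A\preceq M\preceq A$. For symmetric $M$,
possibly complex, put
\[
 \Lap M=\diag(M\one)-M=\sum_{a<b}M_{ab}(e_a-e_b)(e_a-e_b)^\top .
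\]
Thus $\Lap M\sqsubseteq\Lap M'$ whenever $|M_{ab}|\le M'_{ab}$ for all $a\ne b$.

\subsection{Graph primitives}

An \emph{Eulerian Laplacian} is a matrix $\sL=\diag(A\one)-A$ with $A\ge0$ and
$A\one=A^\top\one$. Its diagonal entries are the \emph{degrees}. A matrix
$\tilde\sL$ \emph{$\delta$-approximates} it if
$\tilde\sL-\sL\sqsubseteq\delta(\sL+\sL^\top)/2$. A Schur complement of a strongly
connected Eulerian Laplacian is again one, with degrees no larger.

\begin{theorem}[\cite{KS}; {\cite[Theorem 3.3]{PS}}]\label{thm:prim}
On an input with $s$ nonzeros, each of the following can be done with probability
$1-p$ in $s\Gamma$ work, where $\Gamma=(\delta^{-1}\log(s/p))^{O(1)}$.
\begin{enumerate}[label=(\alph*)]
\item Given a positive definite, symmetric, diagonally dominant $A$ with
nonpositive off-diagonal entries, construct $\tilde A$ with
$A/2\preceq\tilde A\preceq2A$ whose inverse can be applied in $s\Gamma$ work.
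\item Given a strongly connected Eulerian Laplacian on $K\sqcup F$, in which each
vertex of $F$ sends at most half its degree to $F$ and receives at most half from
$F$, construct a strongly connected Eulerian Laplacian with $|K|\Gamma$ nonzeros
that $\delta$-approximates the Schur complement onto $K$.
\end{enumerate}
\end{theorem}

Part (b) is stated in~\cite{PS} with high probability. Its randomized steps are
the routines of~\cite[Theorem 3.16, Lemma 3.18]{CKP}, which take the failure
probability as a parameter. The case $F=\emptyset$ is the first of these routines.

\begin{lemma}\label{lem:schur}
Theorem~\ref{thm:prim}(b) holds without the condition on $F$.
\end{lemma}

\begin{proof}
Sample each remaining vertex of $F$ with probability $1/16$, and discard those
that violate the condition within the sample. By Markov's inequality a sampled
vertex survives with probability at least $3/4$. Eliminate the survivors, with
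accuracy a small multiple of $\delta/\log(s/p)$, and repeat. After $O(\log(s/p))$
rounds $F$ is exhausted, except with probability $p/2$.

The errors add, up to a constant factor, because a $\delta'$-approximation
$\tilde\sL$ of $\sL$ gives a $\delta'/(1-\delta')$-approximation
$\tilde{\mathsf S}$ of any Schur complement $\mathsf S$ of $\sL$. To see this, let
$\|x\|^2=x^\top\sL x$. Extend real $x$ to $\hat x$ and $\tilde x$, and real $y$ to
$\hat y$, so that $\sL\hat x$, $\tilde\sL\tilde x$ and $\sL^\top\hat y$ vanish on
the eliminated set. For $e=\tilde x-\hat x$ we have
$\|e\|^2=e^\top(\sL-\tilde\sL)\tilde x\le\delta'\|e\|\|\tilde x\|$, so
$\|\tilde x\|\le\|\hat x\|/(1-\delta')$. Now use
$y^\top(\tilde{\mathsf S}-\mathsf S)x=\hat y^\top(\tilde\sL-\sL)\tilde x$,
$\|\hat x\|^2=x^\top\mathsf Sx$ and $\|\hat y\|^2=y^\top\mathsf Sy$.
\end{proof}

\subsection{Tame sequences}

The \emph{symbol} of a scalar, vector or matrix sequence $g$ is
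$\hat g(z)=\sum_{\tau\ge0}g(\tau)z^\tau$. For $0<\gamma\le1/10$ with $1/\gamma$
moderate, enlarge the unit disc to
\[
 \Delta(\gamma)=\{0\}\cup\{e^{\sigma+i\omega}:|\omega|\le\pi,\
 \sigma\le\gamma(|\omega|+\kappa)\}.
\]
We call $g$ and $\hat g$ \emph{$\gamma$-tame} if $\hat g$ is analytic near
$\Delta(\gamma)$ and has polynomial norm on it. By Cauchy's estimate,
$\|g(\tau)\|\le e^{O(\Lambda)}e^{-\gamma\kappa\tau}$ in that case.

\begin{lemma}\label{lem:tame}
Let $g$ be $\gamma$-tame.
\begin{enumerate}[label=(\alph*)]
\item There is a set $Z(\gamma)$ of moderately many points $\chi$, with
$1/\chi\in\partial\Delta(\gamma/2)$, and there are weights $c_\chi$ with
$\sum|c_\chi|=O(1)$, such that for all $\tau\ge0$
\[
 \Bigl\|g(\tau)-\sum_{\chi}c_\chi\,\hat g(1/\chi)\,\chi^\tau\Bigr\|
 \le\xi^3e^{-\gamma\kappa\tau/4}.
\]
The points and weights are independent of $g$ and symmetric under conjugation.
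\item If $\|\hat g\|\le\delta'$ on the unit disc and $1/\delta'$ is polynomial,
then $\|\hat g\|\le2\delta'$ on $\Delta(\gamma/\Lambda^2)$.
\item If $g$ is real and scalar, then on any interval
$[(1-\gamma/8)s,(1+\gamma/8)s]$ it is within $\xi^2$ of a real polynomial of
degree $O(\Lambda^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $g(\tau)=\frac1{2\pi i}\int\hat g(e^w)e^{-w\tau}\,dw$ along
$w=\frac\gamma2(|\omega|+\kappa)+i\omega$, $|\omega|\le\pi$. Cut the path
symmetrically into $O(\Lambda/\gamma)$ segments, the one centred at height
$\omega$ having length at most $\gamma(|\omega|+\kappa)/100$. On the concentric
disc of radius $\gamma(|\omega|+\kappa)/10$ the integrand is analytic and at most
$e^{O(\Lambda)}e^{-\gamma\kappa\tau/4}$ in norm. Its Taylor series therefore
converges geometrically on the segment. Apply Clenshaw--Curtis quadrature, which
has positive weights, with $O(\Lambda^2)$ nodes per segment.

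(b) Consider $\hat g(e^w)$ on the right half of the disc with centre $i\omega$ and
radius $\varrho=\gamma(|\omega|+\kappa)/2$. It is at most $\delta'$ on the diameter
and polynomial on the arc. Seen from $i\omega+\sigma$ with
$0<\sigma\le2\varrho/\Lambda^2$, the arc has harmonic measure $O(\Lambda^{-2})$. The
two-constants theorem gives the bound $\delta'e^{O(1/\Lambda)}\le2\delta'$.

(c) Move the path to $w=\gamma(|\omega|+\kappa)+i\omega$. The integral is an entire
function of $\tau$. It has polynomial size on the disc $|\tau-s|\le\gamma s/2$,
since $\re(w\tau)\ge0$ there. Truncate its Taylor series at $s$ and take the real
part.
\end{proof}

\section{The algorithm}\label{sec:alg}

\subsection{The tree of windows}

Let $h=\lceil1/\eta\rceil$, $r=\lceil m^{1/h}\rceil$ and $m_\ell=m/r^\ell$. The
variation of an interval of steps counts the changes between consecutive steps
inside it. The root is $\{1,\dots,T\}$, with variation less than $m_0$. A node at
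depth $\ell<h$ is cut greedily, from the left, into maximal intervals of variation
less than $m_{\ell+1}$. These are its children. Each child but the last, extended
by one step, has variation at least $m_{\ell+1}$, so there are at most $r$
children.

For a node $J$ and $t\in J$, let $D^J_t$ consist of those entries of $P_t$ that are
not constant over $J$. Let $K_J$ be the set of rows in which they lie, except that
$K_J=V$ at the root. Then $|K_J|\le m_\ell$ at depth $\ell$, and $K_J=\emptyset$ at
depth $h$.

\subsection{Kernels}

Node $J$ works only on $K_J$. It represents everything that is constant over $J$
by a \emph{kernel}, a sequence of matrices $W_J(\tau)$, $\tau\ge1$, on $K_J$. Its
evolution operator acts on signals $x=(x_t)_{t\in J}$, taken to be zero before
$J$, by
\[
 (\cA_Jx)_t=x_t-D^J_tx_{t-1}-\sum_{\tau\ge1}W_J(\tau)x_{t-\tau}.
\]
At the root we set $\hat W_J(z)=z(P_t-D_t^J)$, which does not depend on $t$, and
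write $\cA$ for $\cA_J$. The sequence $u_1,\dots,u_T$ solves $\cA u=f$, where
$f_1=P_1u_0$ and $f_t=0$ for $t>1$.

Let $J'$ be a child of $J$. Put $K=K_{J'}$ and $F=K_J\setminus K$, and for any
$t\in J'$ define
\begin{equation}\label{eq:X}
 \hat H=\hat W_J+z(D_t^J-D_t^{J'}),\qquad R=(I-\hat H_{FF})^{-1},\qquad
 \hat X=\hat H_{KK}+\hat H_{KF}R\hat H_{FK}.
\end{equation}
The entry $X_{ab}(\tau)$ is the total weight of the walks from $b$ to $a$ through
$F$ that take time $\tau$. For example, suppose that $a$ and $b$ are linked only
through one cell of $F$, by two edges of weight $w$, and that this cell has
diagonal entry $1-2w$. Then $X_{ab}(\tau)=w^2(1-2w)^{\tau-2}$ for $\tau\ge2$.

The choice $W_{J'}=X$ would be exact, but $X$ is dense. We use a sparse $W_{J'}$
and record the error $E_{J'}=X-W_{J'}$.

The parameters depend only on the depth. Let $\gamma_0$ be a small constant and
$Z_0=\{0\}$, and put
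\begin{gather*}
 \beta_\ell=\gamma_\ell\delta^2/\Lambda^9,\qquad
 k_\ell=\lceil\Lambda^2/\beta_\ell^2\rceil,\qquad
 \gamma'_\ell=\gamma_\ell/(12k_\ell),\qquad
 \gamma_{\ell+1}=\gamma'_\ell/(8\Lambda^2),\\
 \rho_\ell=e^{-\gamma_\ell'\kappa/4},\qquad
 Z_{\ell+1}=Z(\gamma'_\ell)\cup\{0,\rho_\ell\}.
\end{gather*}
Since $h$ is constant, all of $1/\gamma_\ell$, $k_\ell$ and $|Z_\ell|$ are
moderate. For $\zeta\in Z_{\ell+1}$ the function $1/(1-\zeta z)$ is
$(\gamma'_\ell/8)$-tame, because its pole, if any, is at distance
$\Omega(\gamma'_\ell\kappa)$ from that domain. We use the convention $0^0=1$.

\begin{definition}[Valid kernel]
The kernel of a node $J$ at depth $\ell$ is \emph{valid} if:
\begin{enumerate}[label=(K\arabic*)]
\item $W_J(\tau)=\sum_{\zeta\in Z_\ell}W_{J,\zeta}\,\zeta^{\tau-1}$, where the
matrices $W_{J,\zeta}$ have polynomial norm and a moderate multiple of $m_\ell$
nonzeros;
\item each $W_J(\tau)$ is real, symmetric and nonnegative, and
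$(\hat W_J(1)+D_t^J)\one\le(1-2^{-\ell}\kappa)\one$ for $t\in J$;
\item if $\ell\ge1$, there is one matrix $\cL_J\succeq0$ with $\cL_J\preceq L_t$
for all $t\in J$, such that $\hat E_J$ is analytic and
$\hat E_J(z)\sqsubseteq C\delta\cL_J$ on $\Delta(\gamma_\ell)$. Here $C$ is an
absolute constant.
\end{enumerate}
\end{definition}

The root's kernel is valid. The main construction passes validity down the tree.

\begin{proposition}[Compression]\label{prop:compress}
Suppose that a node at depth $\ell$ and all its ancestors have valid kernels. A
valid kernel for any one of its children can be computed in a moderate multiple
of $m_\ell$ work, with negligible failure probability.
\end{proposition}

\subsection{The recursion}

A node $J=\{t_0,\dots,t_1\}$ at depth $\ell$ receives a source
$\sum_{\zeta\in Z_\ell}f_\zeta\,\zeta^{t-t_0}$, which carries the effect of the
past. It returns the \emph{moments} $\mu_\zeta=\sum_{t\in J}\zeta^{t_1-t}x_t$ of
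its solution, which determine its effect on the future. At the root the only
source coefficient is $P_1u_0$, and the only moment is the final slice.

\begin{algorithm}[h]
\caption{$\textsc{Solve}(J,(f_\zeta)_{\zeta\in Z_\ell})$, for a node $J$ at depth $\ell$}
\label{alg}
\begin{algorithmic}[1]
\State $\mu_\zeta\gets0$ for all $\zeta\in Z_\ell$; return if $K_J=\emptyset$
\For{each child $J'$ in time order, with $n=|J'|$ and notation \eqref{eq:X}}
 \State compute $W_{J'}$ by Proposition~\ref{prop:compress}
 \For{$\chi\in Z(\gamma'_\ell)$, with all symbols evaluated at $z=1/\chi$}
  \State $g\gets\sum_\zeta f_\zeta/(1-\zeta z)$;\quad $y_\chi\gets Rg_F$;\quad
   $f'_\chi\gets c_\chi(g_K+\hat H_{KF}y_\chi)$\label{l:down}
 \EndFor
 \State $(\mu'_\chi)\gets\textsc{Solve}(J',(f'_\chi))$, the remaining source coefficients being zero
 \For{$\chi\in Z(\gamma'_\ell)$, with all symbols evaluated at $z=1/\chi$}
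  \State $v_\chi\gets\mu'_\chi$ on $K$, and
   $v_\chi\gets R\hat H_{FK}\mu'_\chi+\chi^{n-1}y_\chi$ on $F$
 \EndFor
 \For{$\zeta\in Z_\ell$}
  \State $\mu^{\rm new}_\zeta\gets\sum_\chi c_\chi v_\chi/(1-\zeta/\chi)$\label{l:up}
  \State $\mu_\zeta\gets\zeta^n\mu_\zeta+\mu^{\rm new}_\zeta$;\quad
   $f_\zeta\gets\zeta^nf_\zeta+W_{J,\zeta}\,\mu^{\rm new}_\zeta$\label{l:shift}
 \EndFor
 \State if a next child starts at step $t$, set $f_0\gets f_0+D_t^J\mu_0^{\rm new}$\label{l:dyn}
\EndFor
\State \Return $(\mu_\zeta)$
\end{algorithmic}
\end{algorithm}

\section{Correctness}\label{sec:correct}

\subsection{The eliminated cells}

\begin{lemma}\label{lem:res}
Suppose that $J$, at depth $\ell$, and its ancestors have valid kernels, and let
$J'$ be a child of $J$.
\begin{enumerate}[label=(\alph*)]
\item $R$ and $\hat X$ are $\gamma_\ell$-tame. For $z\in\Delta(\gamma_\ell)$ and
any vector $g$, we can compute $R(z)g$ to error $\xi^3\|g\|$ in a moderate
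multiple of $m_\ell$ work, with negligible failure probability.
\item Each $X(\tau)$ is symmetric and nonnegative. For $t\in J'$,
\[
 (\hat X(1)+D_t^{J'})\one\le(1-2^{-\ell}\kappa)\one,\qquad
 \Lap\hat X(1)\preceq2L_t .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $t\in J'$ and let $\cY(z)=I-zP_t+\sum\hat E_{J^*}(z)$, summed over the
non-root nodes $J^*$ on the path from the root to $J$. By \eqref{eq:X} and
induction along this path, the Schur complement of $\cY$ onto $K_J$ is
$I-zD_t^J-\hat W_J$. The $FF$ block of that matrix is $I-\hat H_{FF}$, and its
Schur complement onto $K$ is $I-zD_t^{J'}-\hat X$.

(a) Call $M$ \emph{sectorial over} $A\succ0$ if $M\sqsubseteq O(1)A$ and, for some
scalar $\theta=O(1)$, $\re(\theta x^*Mx)\ge\Omega(1)\|x\|_A^2$ for all $x$. This
relation passes to principal submatrices of $M$ and $A$. It also passes to their
Schur complements. Indeed, let $\mathsf S$ be that of $M$. Let $\hat x$ extend $x$
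so that $M\hat x$ vanishes on the eliminated set, and let $\check x$ be the
extension of least $A$-norm. Then
$y^*\mathsf Sx=\hat y^*M\hat x=\check y^*M\hat x$. Taking $y=x$ gives
$\|\check x\|_A\le\|\hat x\|_A=O(\|\check x\|_A)$, and both conditions follow.

We claim that $I-zP_t$ is sectorial over $\Theta=L_t+|1-z|I$ for
$z\in\Delta(\gamma_0)$. The eigenvalues $\lambda$ of $P_t$ lie in
$[\alpha-1,1-\kappa]$, and $|1-z\lambda|\le|1-z|+2(1-\lambda)$. It remains to show
\[
 \re\theta(1-z\lambda)\ge\Omega(1)\,(1-\lambda+|1-z|).
\]
Both sides are affine in $\lambda$, so we check the two endpoints. Put
$v=1-(1-\kappa)z$, and choose $\theta=1\pm i\alpha/12$ so that
$\re\theta v=\re v+\frac\alpha{12}|\im v|$. For $|z|\le1$ we have $\re v\ge\kappa$,
so this is at least $\frac\alpha{12}|v|\ge\frac\alpha{36}(\kappa+|1-z|)$. Every
$z\in\Delta(\gamma_0)$ is within $O(\gamma_0)(\kappa+|1-z|)$ of the unit disc, so
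half of this bound survives if $\gamma_0$ is small. At $\lambda=\alpha-1$, the
bound $|z|\le1+\alpha/2$ gives $\re\theta(1-z\lambda)\ge\alpha/2-\alpha/6$. This
proves the claim.

By (K3), $\cY-(I-zP_t)\sqsubseteq Ch\delta L_t$ on $\Delta(\gamma_\ell)$. As
$\delta$ is small, $\cY(z)$ is also sectorial over $\Theta$; in particular all the
Schur complements above exist. Apply this also at $z_0=1-|1-z|/3\in[0,1]$. It
shows that the real symmetric matrix $\cY(z_0)$ is within constant factors of
$\Theta$. Hence $\cY(z)$ is sectorial over $\cY(z_0)$, and so
$M=I-\hat H_{FF}(z)$ is sectorial over $A=I-\hat H_{FF}(z_0)$.

By (K2), $A$ is diagonally dominant with nonpositive off-diagonal entries, and
$A\succeq2^{-\ell}\kappa I$. So $\|R(z)\|=O(1/\kappa)$, which gives tameness. Take
$\tilde A$ from Theorem~\ref{thm:prim}(a). For a small constant $c_1$, the
iteration $x\gets x+c_1\theta\tilde A^{-1}(g-Mx)$ contracts the error by a constant
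factor in the $\tilde A$-norm. Thus $O(\Lambda^2)$ iterations suffice.

(b) Symmetry and nonnegativity follow from the Neumann series for $R$. At $z=1$,
(K2) gives $R\hat H_{FK}\one\le\one$, and hence the bound on row sums. It follows
that $\diag(\one-\hat X(1)\one)-D_t^{J'}$ is diagonally dominant, so
$\Lap\hat X(1)\preceq I-D_t^{J'}-\hat X(1)$. The right side is a Schur complement
of $\cY(1)\succ0$, and is therefore at most $\cY(1)\preceq2L_t$.
\end{proof}

\subsection{Charging the error to dissipation}

For the rest of this section all kernels are valid. Let $\cE_J$ restrict a signal
to $K_J\times J$, convolve it with $E_J$, and restrict the result to $J$. Put
\[
 \tilde\cA_J=\cA_J+\sum_{J^*\text{ a proper descendant of }J}\cE_{J^*},
\]
and write $\tilde\cA$ for this operator at the root. We show that solving with
$\tilde\cA$ is accurate, and then that the algorithm solves with $\tilde\cA$.

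\begin{lemma}[Energy estimate]\label{lem:energy}
We have $\|\tilde\cA^{-1}\|\le4/(\alpha\kappa)$. If $\tilde\cA x=\cA u$, then
$\|x_T-u_T\|\le2Ch\delta\|u_0\|/\alpha$.
\end{lemma}

\begin{proof}
For a real signal $y$ on $\{1,\dots,T\}$, let $\|y\|_L^2=\sum_ty_t^\top L_ty_t$.
Sum the inequality
$y_t^\top P_ty_{t-1}\le\frac12\|P_ty_t\|^2+\frac12\|y_{t-1}\|^2$ over $t$, and use
$I-P_t^2\succeq\alpha L_t$. This gives
\begin{equation}\label{eq:energy}
 \langle y,\cA y\rangle\ge\tfrac12\|y_T\|^2+\tfrac\alpha2\|y\|_L^2 .
\end{equation}
Since $\langle u,\cA u\rangle=\|u_1\|^2$, we get
$\|u\|_L^2\le2\|u_0\|^2/\alpha$.

By Parseval's identity and (K3),
\[
 |\langle y',\cE_Jy\rangle|\le C\delta
 \Bigl(\sum_{t\in J}\|y'_t\|_{\cL_J}^2\Bigr)^{1/2}
 \Bigl(\sum_{t\in J}\|y_t\|_{\cL_J}^2\Bigr)^{1/2}.
\]
Here $\cL_J\preceq L_t$, and the nodes of one depth are disjoint in time. With
$\delta_1=Ch\delta\le\alpha/4$, it follows that
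\[
 |\langle y',(\tilde\cA-\cA)y\rangle|\le\delta_1\|y'\|_L\|y\|_L .
\]
So \eqref{eq:energy} holds for $\tilde\cA$ with $\alpha/4$ in place of $\alpha/2$.
This gives the first claim, because $L_t\succeq\kappa I$. For $e=x-u$ we have
$\tilde\cA e=(\cA-\tilde\cA)u$, and therefore
\[
 \tfrac12\|e_T\|^2+\tfrac\alpha4\|e\|_L^2\le\delta_1\|e\|_L\|u\|_L
 \le\tfrac\alpha4\|e\|_L^2+\delta_1^2\|u\|_L^2/\alpha .\qedhere
\]
\end{proof}

The error is thus proportional to the depth of the tree, however many nodes it
has.

\begin{lemma}[The recursion]\label{lem:rec}
$\textsc{Solve}(J,(f_\zeta))$ returns the moments of $\tilde\cA_J^{-1}f$, where $f$
is the source with coefficients $f_\zeta$, with error at most
$\negl\cdot\max_\zeta\|f_\zeta\|$.
\end{lemma}

\begin{proof}
We use induction from the leaves, where $K_J$ is empty. The operator
$\tilde\cA_J$ is triangular in time, and different children are coupled only
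through $\cA_J$. By (K1), a child ending at step $t_1$, with moments
$\mu_\zeta^{\rm new}$, adds
$\sum_\zeta W_{J,\zeta}\,\mu_\zeta^{\rm new}\zeta^{t-t_1-1}$ to the source at each
$t>t_1$. It also adds $D^J_{t_1+1}x_{t_1}$ at $t_1+1$, and
$x_{t_1}=\mu_0^{\rm new}$. So lines~\ref{l:shift} and~\ref{l:dyn} are exact.

Number the steps of a child $J'$ from $0$ to $n-1$. Its equations on $F$ say that
$\hat x_F=R(\hat f_F+\hat H_{FK}\hat x_K)$ modulo $z^n$. Substitute this into its
equations on $K$, and use $X-E_{J'}=W_{J'}$. The result is
\begin{equation}\label{eq:child}
 \tilde\cA_{J'}x_K=f',\qquad \hat f'=\hat f_K+\hat H_{KF}R\hat f_F .
\end{equation}
Line~\ref{l:down} is Lemma~\ref{lem:tame}(a) applied to $\hat f'$. The moment
$\mu^{\rm new}_\zeta$ should be the coefficient of $z^{n-1}$ in
\[
 \frac{\hat x}{1-\zeta z}
 =\frac1{1-\zeta z}\binom{I}{R\hat H_{FK}}\hat x_K
 +\frac1{1-\zeta z}\binom0{R\hat f_F}.
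\]
Apply Lemma~\ref{lem:tame}(a) to the matrix that multiplies $\hat x_K$ and to the
last term. This gives line~\ref{l:up}. After normalizing the source, all these
functions are tame by Lemma~\ref{lem:res}.

It remains to show that the errors are not amplified. By triangularity and
\eqref{eq:child}, $\tilde\cA_{J'}^{-1}$ is a submatrix of $\tilde\cA_J^{-1}$. So
all these inverses are submatrices of $\tilde\cA^{-1}$, and have polynomial norm.
Let $\Phi_j$ be the exact linear map on the state $(f_\zeta,\mu_\zeta)_\zeta$ for
the $j$th child. By the above and the induction hypothesis, the $j$th iteration
applies $\Phi_j$ with error negligible relative to the norm of the state. Every
product $\Phi_j\cdots\Phi_i$ has polynomial norm, because it amounts to one solve
with a diagonal block of $\tilde\cA_J$. The error after $j$ iterations is thus at
most $r\,e^{O(\Lambda)}\,\negl$ times the largest earlier state. By induction on
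$j$, the states stay polynomial and the error stays negligible.
\end{proof}

\section{Compressing a kernel}\label{sec:compress}

We prove Proposition~\ref{prop:compress}. Fix the child $J'$, use the notation
\eqref{eq:X}, and drop the subscript $\ell$ from $\gamma,\gamma',\beta,k,\rho$. The
\emph{traffic} at delay $\tau$ is $\nu(\tau)=X(\tau)\one$, so that
\[
 X(\tau)=\diag\nu(\tau)-\Lap X(\tau).
\]
We keep the first term, up to a negligible error, and approximate only the second.
The error is then a Laplacian, as (K3) needs. We group the delays into short
ranges and build one sparse graph for each range. The new kernel must stay
nonnegative so that it can be compressed again. Hence the graph for a range must
not give a cell more traffic than it has at any delay in that range. We drop a
cell from a range when its traffic varies too much there, and we show that little
is lost.

\subsection{Ranges of delays}

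Let $q_i=(1+\beta)^{-i}$ and $\tau_i=k/q_i$, and let $i^*$ be the first index with
$q_{i^*}\le\gamma\kappa$. For $0\le i\le i^*$ define
\begin{gather*}
 U_i=[(1-\beta)\tau_i,(1+3\beta)\tau_i]\cap\mathbb Z,\qquad
 \varphi_i(\tau)=q_i\Pr[\Bin(\tau,q_i)=k],\\
 \psi_i(\tau)=\Pr[\Bin(\tau,q_i)\ge k]-\Pr[\Bin(\tau,q_{i+1})\ge k].
\end{gather*}
For each delay $1\le\tau<k$ add one more index $i$, with $U_i=\{\tau\}$ and with
$\varphi_i=\psi_i$ its indicator. The number of indices is moderate.

\begin{lemma}\label{lem:ranges}
Each $\varphi_i$ is a probability distribution. Each $\psi_i$ is nonnegative and
$\gamma'$-tame. Both have negligible total mass outside $U_i$. Moreover
$\sum_i\psi_i\le1$, and $\sum_\tau(1-\sum_i\psi_i(\tau))\|X(\tau)\|$ is negligible.
\end{lemma}

\begin{proof}
The claims about a singleton range are immediate, since $\gamma'k\le1$. Otherwise,
$\varphi_i$ is the law of the number of trials before success number $k+1$. The
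tail bounds are Chernoff bounds, using $\beta^2k\ge\Lambda^2$. For $\tau\ge1$ the
sum $\sum_i\psi_i(\tau)$ telescopes to $1-\Pr[\Bin(\tau,q_{i^*+1})\ge k]$. This is
$1-\negl$ for $\tau\le\tau_{i^*}$. Beyond $\tau_{i^*}\ge k/(\gamma\kappa)$, the
sequence $X$ has negligible mass by tameness.

The symbol of $\Pr[\Bin(\tau,q)\ge k]$ is
$(1-z)^{-1}\bigl(q/(z^{-1}-1+q)\bigr)^k$. All our values of $q$ are at least
$\gamma\kappa/2$, so
\[
 d:=|e^{-i\omega}-1+q|\ge\max(q,\,|1-e^{-i\omega}|-q)\ge\gamma(|\omega|+\kappa)/6 .
\]
For $z=e^{\sigma+i\omega}\in\partial\Delta(\gamma')$ we have
$|z^{-1}-e^{-i\omega}|\le\sigma\le d/(2k)$. So the $k$th power is at most $2$ in
modulus, while $|1-z|\ge\gamma'\kappa$. The poles $1/(1-q)$ lie outside
$\Delta(\gamma')$, and the pole at $1$ cancels in $\hat\psi_i$. The maximum
principle gives tameness.
\end{proof}

\subsection{Most ranges are steady}

A sequence $g\ge0$ is \emph{$\delta$-steady} on $U$ if
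$\max_U(g+\xi)\le(1+\delta)\min_U(g+\xi)$.

\begin{lemma}\label{lem:steady}
Let $g,g'$ be $\gamma$-tame sequences with values in $[0,1]$. Then
\[
 \sum_{i:\ g\text{ is not $\delta$-steady on }U_i}|U_i|\max_{U_i}g'
 \ \le\ \delta\sum_\tau g'(\tau)+\negl .
\]
\end{lemma}

\begin{proof}
Singletons are steady. Group the other indices by the interval
$[s,(1+\gamma/16)s)$ that contains $\tau_i$, where $s=k(1+\gamma/16)^j$. The ranges
of a group have size $O(\beta s)$ and lie in $Q=[(1-\gamma/8)s,(1+\gamma/8)s]$.
Each integer lies in $O(1)$ ranges and in $O(1)$ of the intervals $Q$.

By Lemma~\ref{lem:tame}(c), on the integers of $Q$ the sequence $g+\xi$ is within a
factor $1\pm\xi$ of a polynomial of degree $O(\Lambda^2)$. The values of this
polynomial there lie in $[\xi/2,2]$ and form $O(\Lambda^2)$ monotone runs. So their
logarithm has total variation $O(\Lambda^4)$. An unsteady range uses
$\Omega(\delta)$ of it. Hence the group has $O(\Lambda^4/\delta)$ unsteady ranges.

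Approximate $g'$ on $Q$ in the same way. By Markov's inequality for derivatives of
polynomials, the approximant keeps at least half its maximum modulus on a
subinterval of length $\Omega(\gamma s/\Lambda^4)$. This length exceeds $2$,
because $s\ge k$. Thus
$\max_Qg'\le O(\Lambda^4/(\gamma s))\sum_Qg'+\negl$. The group contributes at most
\[
 O\bigl(\Lambda^8\beta/(\delta\gamma)\bigr)\sum\nolimits_Qg'+\negl
 =O(\delta/\Lambda)\sum\nolimits_Qg'+\negl .
\]
Sum over the groups.
\end{proof}

For each $i$ we compute a set $S_i\subseteq K$ such that
\begin{equation}\label{eq:S}
 \nu_a\text{ is $\delta$-steady on }U_i\ \Longrightarrow\ a\in S_i
 \ \Longrightarrow\ \nu_a\text{ is $2\delta$-steady on }U_i .
\end{equation}
Lemmas~\ref{lem:tame}(a) and~\ref{lem:res}(a) evaluate the vector $\nu(\tau)$ at any
$\tau$ to error $\xi^2$. Do so at $\lceil\Lambda^5/\delta\rceil$ evenly spread
integers of $U_i$, or at all of them if there are fewer. Accept $a$ if the computed
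values of $\nu_a+\xi$ differ by a factor of at most $1+3\delta/2$. By
Lemma~\ref{lem:tame}(c) and Markov's derivative inequality, the skipped values
differ from the nearest sampled ones by $O(\delta/\Lambda)$ times the largest
sample. This proves \eqref{eq:S}.

Let $\bar X_i$ be the restriction of $\sum_\tau\varphi_i(\tau)X(\tau)$ to
$S_i\times S_i$, and put $X^\circ(\tau)=\sum_i\psi_i(\tau)\bar X_i$.

\begin{lemma}\label{lem:entry}
For all $a,b\in K$,
$\ \sum_\tau|X_{ab}(\tau)-X^\circ_{ab}(\tau)|\le4\delta\hat X_{ab}(1)+\negl$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:ranges}, the left side is at most
$\sum_i\sum_{\tau\in U_i}\psi_i(\tau)|X_{ab}(\tau)-(\bar X_i)_{ab}|+\negl$.
If $X_{ab}$, $\nu_a$ and $\nu_b$ are all $\delta$-steady on $U_i$, then
$a,b\in S_i$ and the absolute value is at most $\delta X_{ab}(\tau)+\negl$. These
indices contribute at most $\delta\hat X_{ab}(1)+\negl$. Any other index
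contributes at most $|U_i|\max_{U_i}X_{ab}+\negl$. Apply Lemma~\ref{lem:steady}
three times, with $g'=X_{ab}$.
\end{proof}

\subsection{One sparse graph per range}

We cannot afford to write down $\bar X_i$. We obtain it instead as a Schur
complement of a sparse digraph.

\begin{lemma}\label{lem:graph}
For each $i$ we can compute a symmetric nonnegative matrix $G_i$ on $S_i$, with
zero diagonal and a moderate multiple of $|S_i|$ nonzeros, such that
\[
 \Lap G_i-\Lap\bar X_i\sqsubseteq\delta\Lap\bar X_i+\negl\cdot I .
\]
The work is a moderate multiple of $m_\ell$, and the failure probability is
negligible.
\end{lemma}

\begin{proof}
Write $S=S_i$, which we may assume nonempty, and $q=q_i$. For a singleton range
$\{\tau\}$, use $q=1$ and replace $k$ by $\tau$. Then $\bar X_i/q$ is the
coefficient of $y^k$ in $\hat X_{SS}(1-q+qy)$. In terms of walks, each time step is
marked with probability $q$, and we keep the walks with exactly $k$ marks.

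Let $H^{(j)}$ be the coefficient of $y^j$ in $\hat H(1-q+qy)$. These matrices are
symmetric and nonnegative, sum to $\hat H(1)$, and can be computed from (K1). On
the set $F^+=F\times\{0,\dots,k\}$, define block matrices by
\[
 M_{j'j}=H^{(j'-j)}_{FF}\ \ (\text{zero if }j'<j),\qquad
 (M_{\rm in})_j=H^{(j)}_{FS},\qquad (M_{\rm out})_j=H^{(k-j)}_{SF}.
\]
Taking the coefficient of $y^k$ in \eqref{eq:X} gives
\begin{equation}\label{eq:clock}
 \bar X_i/q=H^{(k)}_{SS}+M_{\rm out}(I-M)^{-1}M_{\rm in}.
\end{equation}

We make this network Eulerian by a diagonal scaling, a Doob transform. The row and
column sums of $M$ are at most $1-2^{-\ell}\kappa$, so $(I-M)^{-1}$ is nonnegative
with polynomial norm. The matrix $I-M$ is block triangular, and its diagonal blocks
are as in Theorem~\ref{thm:prim}(a). By block substitution, with an iterative solve
for each block, we find vectors $v,w$ with
\[
 \xi\one\le(I-M)v-M_{\rm in}\one\le3\xi\one,\qquad
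 \xi\one\le(I-M^\top)w-M_{\rm out}^\top\one\le3\xi\one .
\]
They are positive and of polynomial size. On $S\cup F^+$ take the weight matrix
\[
 \begin{pmatrix}H^{(k)}_{SS}&M_{\rm out}\diag v\\
 (\diag w)M_{\rm in}&(\diag w)M\diag v\end{pmatrix}.
\]
At $a\in F^+$, both the row sum and the column sum fall short of $v_aw_a$ by a
positive negligible amount. At $a\in S$, both equal $(\bar X_i\one)_a/q$ up to a
negligible amount, by \eqref{eq:clock} and the symmetry of $\bar X_i$. Add a vertex
$o$, with arcs of positive negligible weight to and from all other vertices. Choose
them so that both sums become $v_aw_a$ on $F^+$, and become equal on $S$. Then $o$
is balanced too, and the digraph is Eulerian and strongly connected.

The $F^+$ block of its Laplacian is $(\diag w)(I-M)\diag v$. So the scalings cancel
in the Schur complement onto $S\cup\{o\}$, whose off-diagonal entries within $S$
are exactly those of $-\bar X_i/q$. The degree of $o$ is negligible, so this Schur
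complement is $\Lap\bar X_i/q$ up to a negligible matrix. Approximate it by
Lemma~\ref{lem:schur} with $p=\xi$. The degree of $o$ is still negligible.
Symmetrize the weights, delete $o$, and multiply by $q$.
\end{proof}

\subsection{Assembly}

\begin{proof}[Proof of Proposition~\ref{prop:compress}]
Put
\[
 G(\tau)=(1-4\delta)\sum_i\psi_i(\tau)G_i,\qquad
 W^\circ(\tau)=\diag\nu(\tau)-\Lap G(\tau).
\]
This kernel is symmetric and $\gamma'$-tame. It has the same traffic as $X$, and it
is supported on a moderate multiple of $|K|$ positions.

\emph{Sign.} Its off-diagonal entries are nonnegative. For $a\in S_i$ and
$\tau\in U_i$, Lemma~\ref{lem:graph} and \eqref{eq:S} give
\[
 (G_i\one)_a\le(1+\delta)\sum_{\tau'}\varphi_i(\tau')\nu_a(\tau')+\negl
 \le(1+\delta)(1+2\delta)\nu_a(\tau)+\negl .
\]
For $a\notin S_i$ the left side is zero, and for $\tau\notin U_i$ the weight
$\psi_i(\tau)$ is negligible. Since $(1-4\delta)(1+\delta)(1+2\delta)\le1$ and
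$\sum_i\psi_i\le1$, the diagonal entries of $W^\circ(\tau)$ are at least $-\negl$.
By tameness they are also at most $e^{O(\Lambda)}\rho^{4\tau}$ in modulus. Taking
the geometric mean of the two bounds, they are at least $-\negl\cdot\rho^{\tau}$.

\emph{(K1) and (K2).} Apply Lemma~\ref{lem:tame}(a), with parameter $\gamma'$, to
$\hat W^\circ(z)/z$. The values $\hat\nu(z)=\hat X(z)\one$ come from
Lemma~\ref{lem:res}(a); we use conjugate values at conjugate points, so that the
result is real. We obtain a sum of exponentials within $\negl\cdot\rho^{\tau-1}$ of
$W^\circ(\tau)$. At every position of the support add $\xi'\rho^{\tau-1}$, where
$\xi'$ is negligible but exceeds this error and the negative part together. The
result is $W_{J'}$. It is nonnegative and satisfies (K1), and
$\sum_\tau\|W_{J'}(\tau)-W^\circ(\tau)\|$ is negligible. So
$\hat W_{J'}(1)\one\le\hat X(1)\one+\negl\cdot\one$, and Lemma~\ref{lem:res}(b)
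gives (K2).

\emph{(K3).} We have $X-W^\circ=\Lap(G-X^\circ)+\Lap(X^\circ-X)$. Let $|z|\le1$, so
that $|\hat\psi_i(z)|\le\hat\psi_i(1)$. Lemmas~\ref{lem:graph} and~\ref{lem:entry}
give
\begin{align*}
 \Lap(\hat G-\hat X^\circ)(z)&\sqsubseteq
 5\delta\sum_i\hat\psi_i(1)\Lap\bar X_i+\negl\cdot I
 =5\delta\Lap\hat X^\circ(1)+\negl\cdot I,\\
 \Lap(\hat X^\circ-\hat X)(z)&\sqsubseteq4\delta\Lap\hat X(1)+\negl\cdot I .
\end{align*}
The second line at $z=1$ bounds $\Lap\hat X^\circ(1)$ by
$2\Lap\hat X(1)+\negl\cdot I$. Define $\cL_{J'}=(\Lap\hat X(1)+\kappa I_K)/3$. By
Lemma~\ref{lem:res}(b), $\cL_{J'}\preceq L_t$ for all $t\in J'$. The term
$\kappa I_K$ absorbs the negligible errors, so
$\hat E_{J'}(z)\sqsubseteq42\delta\cL_{J'}$ on the unit disc. The function
$\cL_{J'}^{-1/2}\hat E_{J'}\cL_{J'}^{-1/2}$ on $K$ is $(\gamma'/8)$-tame. By
Lemma~\ref{lem:tame}(b), (K3) holds on $\Delta(\gamma_{\ell+1})$ with $C=84$.

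The construction makes moderately many calls to Lemmas~\ref{lem:res}(a)
and~\ref{lem:graph}, which gives the work bound.
\end{proof}

\section{The accounting}\label{sec:acc}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg} at the root, take the real part of the output, and undo the
factor $(1-\kappa)^T$. There are polynomially many randomized calls, each with
negligible failure probability. So with probability at least $1-\eps/m$ they all
succeed, and every kernel is valid by Proposition~\ref{prop:compress}. By
Lemmas~\ref{lem:energy} and~\ref{lem:rec}, the error is then at most
$(4Ch\delta/\alpha+\negl)\|u_0\|$. This is at most $\eps\|u_0\|$ if $c_0$ is small.

A node at depth $\ell$ spends a moderate multiple of $m_\ell$ on each child. This
covers scanning its list of changes, the compression, the applications of $R$ and
the updates of the coefficients. There are at most $r^{\ell+1}$ nodes at depth
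$\ell+1$. The total work is therefore a moderate multiple of
\[
 \sum_{\ell<h}r^{\ell+1}m_\ell=hrm=O(m^{1+\eta}).\qedhere
\]
\end{proof}

\section{High precision contains matrix multiplication}\label{sec:hard}

On a fixed graph the dependence on $1/\eps$ is polylogarithmic~\cite{OSV}. The
following reduction is evidence that this cannot be expected when the graph
changes.

\begin{proposition}\label{prop:hard}
Let $A_1,A_2$ be $n\times n$ zero-one matrices with at most $s\ge n\ge2$ nonzeros
each. Any $s$ prescribed entries of $A_1A_2$ can be read off from the answer to one
instance of the problem in Theorem~\ref{thm:main}, with $\alpha=1$, $m=O(s)$,
$T=O(s\log s)$ and $\eps=s^{-O(1)}$.
\end{proposition}

\begin{proof}
Let $w=1/(16n)$. The \emph{core} has three layers of $n$ cells, each with diagonal
entry $1/4$. Consecutive layers are joined by edges of weight $w$, according to
$A_1$ and $A_2$. For each prescribed position $(i,j)$ add a donor cell with initial
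value $1$ and a receiver cell. All other initial values are $0$. An added cell has
diagonal entry $1$ while isolated, and $1-w$ while joined to the core by an edge of
weight $w$. All these matrices are diagonally dominant, and all values stay in
$[0,1]$.

Treat the positions one after another. Join the donor to cell $i$ of the first
layer for one step, and wait two steps. Join the receiver to cell $j$ of the last
layer for one step, and wait $\lceil\log_2(4/w^3)\rceil$ steps. The row sums in the
core are at most $1/2$, so the final wait leaves every core value at most $w^3/4$.
The receiver therefore ends within $w^4/4$ of $w^4(A_1A_2)_{ij}$. Each position
uses $O(1)$ changes, and $\|u_0\|=\sqrt s$. With $\eps=w^4/(5\sqrt s)$, rounding
recovers every entry.
\end{proof}

So a word-RAM algorithm running in time $m^{1+o(1)}\log^{O(1)}(T/\eps)$ would
multiply Boolean matrices in time $n^{2+o(1)}$. It would also detect a triangle in
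a graph with $s$ edges in time $s^{1+o(1)}$. This barrier concerns bounded word
length: unit-cost reals allow many digits to be packed into one number, a device
our algorithm does not use.

\section{Discussion}

\paragraph{Regions and dimension.}
The obstructions described in~\cite{G26} come from counting the cells near a
boundary. For approximate symmetric diffusion, they can be avoided by counting only
the cells whose coefficients change. Distance is used nowhere in our proof. Its
place is taken by the energy inequality \eqref{eq:energy}, which bounds the total
dissipation independently of $T$ and $B$.

\paragraph{The overhead.}
Each compression narrows the domain $\Delta(\gamma_\ell)$, and this forces a tree
of constant depth. A compression that kept the domain fixed might allow a binary
tree and polylogarithmic overhead. We do not know how to construct one.

\paragraph{Stronger guarantees.}
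We leave open whether almost-linear work is possible with maximum-norm error
$\eps\|u_0\|_\infty$, with drift, or with changes that depend on the computed
values. The last of these would be needed for free-boundary problems on general
graphs.

\end{document}
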